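\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Counting bad cuts in randomized partition trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta and Sinha bounded the probability that a random projection tree, a spill tree, or a virtual spill tree misses the $k$ nearest neighbors of a query. Their bounds hold for all data sets and queries, and are expressed through a potential function $\Phi$. We give a short, self-contained proof of these bounds. It works only with expected counts, involves no integration, and treats all values of $k$ together. For random projection trees it also gives a better answer: the failure probability is linear in $\Phi$, where the original bound was of order $\Phi \log(1/\Phi)$.
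\end{abstract}

\section{Introduction}

A fast way to look for the nearest neighbor of a query $q$ among $n$ points in $\R^d$ is to arrange the points in a partition tree, send $q$ down the tree, and examine only the leaves it reaches. The risk is that some split along the way separates $q$ from its neighbor. For the $k$-d tree~\citep{B75} this risk is severe in high dimension~\citep{BD26}. Two standard remedies are to split along random directions and to let sibling cells overlap~\citep{MM01,LMGY04,DF08}.

The main result of \citet{DS13}, Theorems 6 and 7 in the arXiv version, bounds the failure probability of three trees built on these ideas; see also \citet{DS15}. Here we give a simpler proof of that result, with constants that are equal or better.

\subsection{Three tree structures}

Each tree is built recursively from distinct points $x_1, \ldots, x_n \in \R^d$. A cell with at most $n_o$ data points is a leaf. A cell with $m > n_o$ points projects them onto a fresh direction $U$, uniform on the unit sphere. The projections are almost surely distinct, so there are $m-1$ {\it gaps} between consecutive ones. For $0 < \gamma < 1$, the {\it $\gamma$-fractile} is the midpoint of the $\lceil \gamma (m-1) \rceil$th gap from the left. When $\gamma m$ is an integer, exactly $\gamma m$ points lie to its left.

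A {\it cut} at $v$ sends a point $z$ to the left child if $z \cdot U < v$, and to the right child otherwise. An {\it overlapping split}, with parameter $0 < \alpha < 1/2$, sends $z$ left if $z \cdot U$ is below the $(1/2 + \alpha)$-fractile, and right if it is at or above the $(1/2 - \alpha)$-fractile. Points in the overlap go both ways.
\begin{itemize}
\item In a {\it random projection (RP) tree}, data and queries both follow a cut at the $\gamma$-fractile. Each cell draws its own $\gamma$ uniformly from $[1/4, 3/4]$, independently of $U$.
\item In a {\it spill tree}, data follow overlapping splits and queries follow cuts at the median.
\item In a {\it virtual spill tree}, data follow cuts at the median and queries follow overlapping splits.
\end{itemize}
The search returns the $k$ points closest to $q$ in the leaves that $q$ reaches. Throughout, $1 \leq k \leq n_o \leq n$.

Dasgupta and Sinha leave discretization aside. For the two spill trees we do likewise, by taking $m/2$ and $\alpha m$ to be integers whenever a cell is split. For the RP tree we make no such assumption. The choice of midpoints is discussed in Section~\ref{sec:placement}.

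\subsection{Bounds on the failure probability}

List the data as $x_{(1)}, x_{(2)}, \ldots$ by increasing distance from $q$, with a fixed rule for ties, and write $r_i = \|q - x_{(i)}\|$. The search {\it fails} if one of $x_{(1)}, \ldots, x_{(k)}$ lies in none of the leaves reached by $q$. The potential function of Dasgupta and Sinha is
$$ \Phi_{k,s} \ = \ \frac{1}{s} \sum_{i=k+1}^{\lceil s \rceil} \frac{(r_1 + \cdots + r_k)/k}{r_i} \ \in \ [0,1], \qquad 0 < s \leq n .$$
We include the ceiling because their bounds use values of $s$ that need not be integers. For $k=1$ they write $\Phi_s$. They show that each level of a spill tree contributes $O(\Phi/\alpha)$ to the probability of missing the nearest neighbor, and each level of an RP tree contributes $O(\Phi \log (1/\Phi))$.

Their proof studies the distribution of the fraction of a cell that projects between $q$ and its neighbors. From a calculation on three points they derive a tail bound for one neighbor, and then another for $k$ neighbors. Each tail bound is evaluated at $\alpha$ for spill trees, and is integrated over all thresholds for RP trees. The exposition by \citet[Section 4.3]{B24} takes the same route for the RP tree, and the survey of \citet{CS18} reports the same rate.

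We show that the distribution is not needed. Once its direction is fixed, an RP tree simply picks a random gap, so it is enough to know the {\it expected number of bad gaps}. These all lie inside one block of consecutive points around $q$, whose expected size is a sum of three-point probabilities. This count replaces both tail bounds and both integrals. The logarithm, which came from integrating Markov's inequality, disappears with them (Theorem~\ref{thm:rp}).

For spill trees we use Markov's inequality as Dasgupta and Sinha do, but we follow one neighbor at a time and set aside the $k$ closest points {\it of the current cell}. A single argument then covers both variants and every $k$ (Theorem~\ref{thm:spill}). This includes virtual spill trees with $k > 1$, for which the original proof is only indicated.

The geometric input, Lemma~\ref{lemma:three}, is not new. Part (a) is the upper bound in Corollary 2 of \citet{DS13}. We prove it by the classical device of reading an angle as a probability~\citep{GW95,FK09}; as we recall, Dasgupta has used the same planar argument in lectures on these trees. Estimates like part (b) are due to \citet{K97} and \citet{LM16}. The latter use theirs, in a different data structure, to control the points that project closer to a query than its true neighbors do.

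\section{Random projection and the potential function}

\subsection{How often does a distant point get in the way?}

\begin{lemma}
Let $q, x, y \in \R^d$ satisfy $y \neq x$ and $\|q-x\| \leq \|q-y\|$, and put $\rho = \|q-x\|/\|q-y\|$. If $U$ is uniform on the unit sphere, then
\begin{enumerate}
\item[(a)] $\pr(\mbox{$y \cdot U$ is strictly between $q \cdot U$ and $x \cdot U$}) \leq \rho/2$;
\item[(b)] $\pr(|(y-q) \cdot U| \leq |(x-q) \cdot U|) \leq \rho$.
\end{enumerate}
\label{lemma:three}
\end{lemma}
\begin{proof}
Let $\theta$ be the angle between $q-y$ and $x-y$. It is at most $\pi/2$, because $(q-y) \cdot (x-y) \geq \|q-y\|^2 - \|q-y\|\,\|q-x\| \geq 0$. The event in (a) says that $(q-y) \cdot U$ and $(x-y) \cdot U$ have opposite signs. This is impossible if $\theta = 0$. Otherwise the two vectors span a plane, the component of $U$ in that plane has uniform direction, and the event occupies two arcs of length $\theta$. Its probability is thus $\theta/\pi \leq (\sin \theta)/2$. Finally, $\|q-y\| \sin \theta$ is the distance from $q$ to the line through $x$ and $y$, which is at most $\|q-x\|$. Hence $\sin \theta \leq \rho$.

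Part (b) is trivial if $\rho = 1$. If $\rho < 1$, its event implies, almost surely, that $y$ projects strictly between $q$ and $x$ or strictly between $q$ and the mirror image $2q - x$. Apply (a) to each.
\end{proof}

\subsection{From three points to a cell}

Given a cell with $m > k$ data points, call the $k$ that come first in the list $x_{(1)}, x_{(2)}, \ldots$ its {\it near} points, and the rest its {\it far} points. For $j \leq k$, the point $x_{(j)}$ is never far, and Lemma~\ref{lemma:three} applies to $x = x_{(j)}$ and any far $y$. The $i$th closest point of the cell is at distance at least $r_i$ from $q$, so
\begin{equation}
\sum_{y \ {\rm far}} \frac{r_j}{\|q-y\|} \ \leq \ W_j(m), \qquad \mbox{where } \ W_j(m) \ = \ \sum_{i=k+1}^m \frac{r_j}{r_i} .
\label{eq:far}
\end{equation}
Each $W_j$ is nondecreasing, and by the definition of the potential,
\begin{equation}
\sum_{j=1}^k W_j(\lceil s \rceil) \ = \ k s \, \Phi_{k,s}.
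\label{eq:phi}
\end{equation}

\section{Failure probabilities of the trees}

Below, $\beta$ is the factor by which cells are guaranteed to shrink, $\ell = \log_{1/\beta} (n/n_o)$, and $\sum_{i=0}^\ell$ runs over the integers in $[0,\ell]$.

\subsection{Spill trees}

\begin{thm}
Let $\beta = 1/2 + \alpha$ for the spill tree and $\beta = 1/2$ for the virtual spill tree. If $k - 1 < \alpha n_o$, then for any data and any query, the search fails with probability at most
$$ \frac{k}{2(\alpha - (k-1)/n_o)} \, \sum_{i=0}^\ell \Phi_{k, \beta^i n} .$$
\label{thm:spill}
\end{thm}
\begin{proof}
Fix $j \leq k$. In either tree, one of $q$ and $x_{(j)}$ follows median cuts and so traces a single path. If $x_{(j)}$ is missed, then at some cell of this path the other point is present but does not continue along the path. There the first point lies on one side of the median, and the second lies beyond the overlap on the other side. The $\alpha m$ data points in that half of the overlap therefore project strictly between them. At least $\alpha m - (k-1)$ of these points are far, since $x_{(j)}$ is near and is not among them.

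Condition on the splits above depth $i$, and suppose both points reach an internal cell of the path at that depth. This cell has $m = \beta^i n > n_o$ points and a fresh direction. By Lemma~\ref{lemma:three}(a) and (\ref{eq:far}), the expected number of far points that project strictly between $q$ and $x_{(j)}$ is at most $W_j(m)/2$. By Markov's inequality, $x_{(j)}$ is lost here with probability at most
$$ \frac{W_j(m)/2}{\alpha m - (k-1)} \ \leq \ \frac{W_j(m)/m}{2(\alpha - (k-1)/n_o)} .$$
Sum over $j$ using (\ref{eq:phi}), and then over $i$.
\end{proof}

The leading coefficient equals $1/(2\alpha)$ when $k=1$, and is at most $k/\alpha$ when $k \leq \alpha n_o/2$. These are the two claims of Theorem 6 of \citet{DS13}.

\subsection{RP trees}

\begin{thm}
Let $\beta = 3/4$. For any data and any query, search in an RP tree fails with probability at most
$$ \frac{8k}{3} \sum_{i=0}^\ell \Phi_{k, \beta^i n} \ + \ \frac{8(k-1)}{n_o} .$$
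\label{thm:rp}
\end{thm}
\begin{proof}
Condition on $q$ and $x_{(1)}, \ldots, x_{(k)}$ arriving together at a given internal cell, with $g+1$ points and $g$ gaps. Let $B$ consist of the points $y$ of the cell for which
$$ |(y-q) \cdot U| \ \leq \ \max_{j \leq k} |(x_{(j)} - q) \cdot U| .$$
These points are consecutive in the projection, and they include $x_{(1)}, \ldots, x_{(k)}$. A cut at the midpoint of a gap sends $q$ the same way as a data point whose projection is closest to $q \cdot U$, and any such point is in $B$. So $q$ stays with all of $B$ unless the cut falls in one of the $|B|-1$ gaps inside $B$. Given $U$, each gap is chosen with probability at most $2/g$. By Lemma~\ref{lemma:three}(b) and (\ref{eq:far}), the probability of losing a neighbor at this cell is therefore at most
\begin{equation}
\frac{2}{g} \left( \E |B| - 1 \right) \ \leq \ \frac{2}{g} \sum_{j=1}^k W_j(g+1) \ + \ \frac{2(k-1)}{g} .
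\label{eq:cell}
\end{equation}

The failure probability is at most the expected sum of the right-hand side over the internal cells on $q$'s path. We bound this sum for every path. These cells have $n_o \leq g < n$, and each cut leaves at most $3g/4$ gaps on either side. The second terms of (\ref{eq:cell}) are thus dominated by a geometric series with sum $8(k-1)/n_o$. For the first terms, each cell satisfies $\beta^{i+1} n \leq g < \beta^i n$ for some integer $0 \leq i \leq \ell$, and no two cells share the same $i$. Since $g + 1 \leq \lceil \beta^i n \rceil$, equation (\ref{eq:phi}) bounds that cell's first term by $(8k/3) \Phi_{k, \beta^i n}$.
\end{proof}

To recover the original form of the bound, we put the logarithm back.

\begin{cor}
Let $\beta = 3/4$, and suppose $k \Phi_{k, \beta^i n} \leq 2$ for all $0 \leq i \leq \ell$, as is always the case when $k \leq 2$. Then search in an RP tree fails with probability at most
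$$ k \sum_{i=0}^\ell \Phi_{k, \beta^i n} \ln \frac{2e}{k \Phi_{k, \beta^i n}} \ + \ \frac{8(k-1)}{n_o} .$$
\label{cor:log}
\end{cor}
\begin{proof}
The function $f(t) = t \ln (2e/t)$, with $f(0) = 0$, is increasing on $[0,2]$. Because $\ln (16e/3) > 2.67 > 8/3$, we have $f(t) \geq 8t/3$ on $[0,3/8]$, and hence $f(t) \geq 1$ on $[3/8,2]$. So the stated bound is either at least that of Theorem~\ref{thm:rp} or at least $1$.
\end{proof}

For $k=1$ this is the first bound in Theorem 7 of \citet{DS13}, and for general $k$ it is half of the second. The condition $k \Phi \leq 2$ is not printed there, but it is implicit in their proof, which divides an integral over $[0,1]$ at a point no smaller than $k\Phi/2$. Some such condition is necessary: with $k = 6$, large $n_o$, and all data equidistant from $q$, the logarithmic bound is negative. Theorem~\ref{thm:rp} needs no such condition.

\subsection{Does it matter where in the gap we cut?}
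\label{sec:placement}

The proof of the main result is now complete. We close by checking how it depends on placing fractiles at midpoints. Suppose that a fractile in the gap between projections $a < b$ may lie anywhere in $(a,b]$. The argument for spill trees is unaffected.

For RP trees, redefine $B$ as the set of points of the cell that project into the smallest interval containing the projections of $q, x_{(1)}, \ldots, x_{(k)}$. A bad cut must lie in one of the $|B|-1$ gaps inside $B$ or in the gap containing $q \cdot U$. Lemma~\ref{lemma:three}(a) gives $\E|B| \leq k + \frac{1}{2} \sum_j W_j(g+1)$, and the same summation bounds the failure probability by
$$ \frac{4k}{3} \sum_{i=0}^\ell \Phi_{k, \beta^i n} \ + \ \frac{8k}{n_o} .$$
For $k \geq 2$ and $k\Phi \leq 2$, this again implies the bound of Dasgupta and Sinha, whatever the placement. For $k = 1$ the first term is within their bound, since $4/3 < \ln 2e$, and the term $8/n_o$ is the discretization effect that they set aside.

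With a poor placement this effect is real. Take $n = 2$ and $n_o = 1$, cut through the right-hand point, and let $q$ approach $x_{(1)}$ along the segment joining the two data points. The potential tends to zero, but $q$ always goes left, so the search fails with probability $1/2$. By Theorem~\ref{thm:rp}, cutting at midpoints removes the effect.

\end{document}
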